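# SAFE LEARNING BY REPLAYING FAILURES: LOGARITHMICALLY MANY VIOLATIONS IN ACTION-CONCAVE MDPs WITH A LINEAR OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for safe reinforcement learning in continuous spaces usually rest on a statistical model of the cost. We show that restarting from the state of the last failure can replace such a model. We study episodic problems with almost sure constraints, unknown stochastic transitions, an arbitrary state space and only a safe/unsafe signal. We assume that each safe action set in $\mathbb R^m$ is convex and contains a known ball, that the optimal action value is concave in the action, and that an optimal safe policy is linear in $d$ known features. Over $N$ episodes of horizon $T$, our algorithm commits $O(mdT\log N)$ violations with probability one and has regret $\tilde O(m\,d^{O(T)}\sqrt N)$. Without restarts, $\tilde O(\sqrt N)$ regret forces $\tilde\Omega(\sqrt N)$ violations in the same class. For $m=2$ and large $N$, our violation bound is optimal up to a constant among learners with regret at most $N^{3/4}$. Regret $d^{\Omega(T)}\sqrt N$ is unavoidable in this class, so the cost of learning is exponential in the horizon while the number of violations is linear in it.

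## 1 INTRODUCTION

An agent that does not know which actions are safe may have to fail in order to learn. A basic question in safe reinforcement learning (RL) is how often. With finitely many state-action pairs and noiseless costs, no unsafe pair needs to be tried twice. In continuous spaces no pair need ever recur, so each failure must teach the agent something about other pairs.

Most existing methods obtain this generalization from a model. Some use Gaussian processes (GPs) for the cost or the dynamics (Turchetta et al., 2016; Berkenkamp et al., 2017). Others assume linear transitions and linear or kernel costs, and obtain zero or $\tilde O(\sqrt N)$ violation (Amani et al., 2021; Shi et al., 2023; Wei et al., 2024). Bennett et al. (2023) and Sridharan & Yoo (2024) allow binary feedback, but need a known function class containing the constraint. For tabular problems with noisy costs, Xiong et al. (2023) and Zuo et al. (2026) prove polylogarithmic violation bounds under a cost gap.

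Our starting point is LearnSEES (Anonymous), which enlarges an exploration set gradually and starts its episodes from previously visited states. Its stated aim is to keep training as safe as possible without Lipschitz constants, and its experiments include continuous actions with a binary cost. Its theorems concern finite spaces, do not bound violations, and use restarts only for coverage. Work on restarts in unconstrained RL likewise concerns sample complexity (Yin et al., 2022; Mhammedi et al., 2024; Krishnamurthy et al., 2025). We ask whether restarts are also a resource for safety.

Two difficulties stand in the way.

- **A failure carries one bit about one state.** Neighboring states may have very different safe sets, and nothing warns the agent that a boundary is near.
- **Policy search is global.** The return need not be concave in the policy parameters, and exponentially many policies may have to be tried. The number of failures must not grow with that search.

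We keep a convex set of candidate parameters for each time step and deploy only parameters near its center. After a violation we return to the offending state and expand the action slowly outward until we can separate the failed action from the safe set. This removes a constant fraction of the candidates, however rare that state is. A recursive test removes a constant fraction whenever the center is detectably suboptimal.

Our contributions hold under three assumptions: convex safe action sets containing a known ball, concavity of $Q^*$ in the action, and a linear optimal policy. (1) With restarts, $O(mdT\log N)$ violations suffice for regret $\tilde O(m\,d^{O(T)}\sqrt N)$ (Theorem 1). To our knowledge this is the first logarithmic violation bound for continuous state and action spaces that uses no model of the cost or the transitions. (2) Without restarts, the product of worst-case regret and violations is of order at least $N$ (Theorem 2), so restarts reduce violations exponentially. (3) The order $dT\log N$ of the violations and the exponential dependence of the regret on $T$ are both necessary (Theorem 3).

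We use several tools from convex optimization: center-of-gravity cuts (see Bertsimas & Vempala, 2004), the reduction from separation to membership of Lee et al. (2018), the one-sided search of Kleinberg & Leighton (2003), and the pyramid construction of Nemirovski & Yudin (1983) in the coarse-to-fine form of Agarwal et al. (2013). These tools, and the recent lower bounds of Kerger (2026) and Vempala (2026), concern a single fixed convex problem. Here every state has its own constraint and the overall problem is not convex. Our backward recursion is related to policy search by dynamic programming (Bagnell et al., 2003).

## 2 PROBLEM FORMULATION

Consider a constrained MDP with horizon $T$, a measurable state space $\mathcal S$, actions in $\mathbb R^m$ and initial distribution $\tau$. The transitions $\mathcal P_t$, rewards $r_t$ and costs $c_t$ are unknown. Rewards are nonnegative and sum to at most $1$ along any trajectory. All functions and policies are assumed measurable. The safe actions at state $s$ and step $t$ form the set
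$$K_t(s)=\{a: c_t(s,a)\le \epsilon_{\rm risk}\},$$
which will always be nonempty. The optimal values under the almost sure constraint $a_t\in K_t(s_t)$ satisfy $V^*_{T+1}=0$ and
$$Q_t^*(s,a)=r_t(s,a)+\mathbb E_{s'\sim\mathcal P_t(\cdot|s,a)}V^*_{t+1}(s'),\qquad V_t^*(s)=\sup_{a\in K_t(s)}Q_t^*(s,a).$$
Write $V^*=\mathbb E_{s\sim\tau}V_1^*(s)$.

The learner plays $N$ episodes. An **ordinary episode** starts from $\tau$. A **restart episode** starts from a previously visited state, at the step at which it was visited. After a safe action the learner sees the reward and the next state, and may continue or stop. An unsafe action is a **violation**: it earns nothing, ends the episode, and reveals only that it was unsafe.

Let $Y_n$ be the reward collected in episode $n$ if it is ordinary, and let $Y_n=0$ for a restart. We study the number of violations $\mathrm{Viol}(N)$, including those in restarts, and
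$$\mathrm{Regret}(N)=\mathbb E\sum_{n=1}^N (V^*-Y_n).$$
Thus each restart is charged as a lost episode. Throughout, $|\cdot|$ is the Euclidean norm and $B(x,R)$ is a closed ball.

## 3 ALGORITHM

The learner is given feature matrices $\Phi_t(s)\in\mathbb R^{m\times d}$ with $d\ge2$, and a norm bound $W$. A parameter $\theta$ used at step $t$ plays $\Phi_t(s)\theta$. As in Amani et al. (2021), one safe action is known at each state. We translate the actions so that it is $0$.

### 3.1 EXPLORATION SET

For each step $t$ we keep a convex body $P_t\subset\mathbb R^d$, initially $B(0,W+1)$. Let $z_t$ and $\Sigma_t$ be the mean and covariance of the uniform distribution on $P_t$. We call $x$ the *normalized coordinates* of $\theta_t(x)=z_t+\Sigma_t^{1/2}x$. The exploration set is
$$E_t=\{\theta_t(x):|x|\le 1/10\}.$$
This set is not certified to be safe. It is chosen so that every violation inside it is informative.

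A **cut** intersects some $P_t$ with a halfspace whose boundary, in normalized coordinates, is within distance $1/5$ of the origin. A **stage** is the period between two cuts.

### 3.2 REPLAYING A FAILURE

Suppose $\bar\theta\in E_t$ causes a violation at state $s$. Let $\bar a=\Phi_t(s)\bar\theta$, and let $\gamma(w)=\inf\{y>0:w/y\in K_t(s)\}$ be the gauge of the safe set. Restarting at $s$ and playing $w/y$ tells us whether $\gamma(w)\le y$.

A **scan** takes an interval known to contain $\gamma(w)$ and divides it into $M=\lceil\sqrt N\rceil$ equal parts. It tries the interior grid values $y$ in decreasing order and stops at the first violation. The action $w/y$ therefore expands outward. A scan uses at most $M$ episodes and one violation, and shrinks the interval by a factor $M$. Starting from $[0,3N^2]$, 38 scans give an estimate $\hat\gamma(w)$ with error at most $N^{-16}$.

The procedure **Replay** draws $w$ uniformly from $\bar a+[-N^{-4},N^{-4}]^m$, sets $h=N^{-12}$, and computes
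$$\hat g_k=\frac{\hat\gamma(w+he_k)-\hat\gamma(w)}{h},\qquad k=1,\dots,m.$$
It then cuts $P_t$ with the halfspace
$$\{\theta:\langle \hat g,\Phi_t(s)\theta-\bar a\rangle\le0\},\tag{1}$$
whose boundary passes through $\bar\theta$.

### 3.3 POLICY UPDATE

Set
$$\varphi=\frac1{20d^2},\qquad H=10\varphi^{-3},\qquad L=\frac{4H}{\varphi},\qquad X_0=\{\pm e_k/10:1\le k\le d\}.$$
For $x\ne0$ let $\nu=x/|x|$, choose an orthonormal basis $b_1,\dots,b_{d-1}$ of $\nu^\perp$, and define
$$X(x)=\{x+|x|(-\varphi^2\nu\pm\varphi b_k):1\le k<d\}.$$
This is the base of a flat pyramid with apex $x$. Each $b\in X(x)$ satisfies
$$|b|^2=(1-\varphi^2+\varphi^4)|x|^2\le(1-\varphi^2/2)|x|^2.\tag{2}$$

A *prefix* is a sequence $u=(\theta_1,\dots,\theta_t)$ with $0\le t\le T$. The procedure **Audit**$(u,j)$ estimates, at precision level $j$, the value of following $u$ and then acting optimally. It may instead be interrupted by a cut.

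For $t<T$, put $\eta_i=L^{T-t}2^{-i}$. To *evaluate $x$ at level $i$* means to call Audit$((u,\theta_{t+1}(x)),i)$ and name the result $\hat f(x)$. The procedure has two phases.

**Test.** For $i=0,\dots,j$, evaluate $0$ and all points of $X_0$ at level $i$. If
$$\hat f(0)-\min_{X_0}\hat f>(H+4)\eta_i,$$
set $i_0=i$, take a minimizer as the apex $x$, and go to Descent. If this never happens, return the value $\hat f(0)$ obtained at level $j$.

**Descent.** A *sweep* runs through $i=0,\dots,i_0$. At level $i$ it evaluates $0$, $x$ and all points of $X(x)$, and then applies these rules.

- (a) If some $b\in X(x)$ has $\hat f(b)<\hat f(x)-5\eta_i$, make $b$ the apex and start a new sweep.
- (b) Otherwise, if $\hat f(0)-\hat f(x)\ge H\eta_i$, cut $P_{t+1}$ with $\{\theta_{t+1}(y):\langle y,\nu\rangle\le1/5\}$.

### 3.4 POLICY DEPLOYMENT

For $t=T$, Audit$(u,j)$ deploys $u$ for $n_j=\lceil3\cdot4^j\log N\rceil$ ordinary episodes and returns their mean return. We call these episodes a *batch*. A violation ends the batch and triggers Replay.

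The algorithm *gives up*, and plays the safe action $0$ from then on, in four cases:

- an apex has norm below $1/(10\sqrt d)$;
- a sweep ends without applying (a) or (b);
- $\Phi_t(s)^\top\hat g=0$ in (1);
- the number of cuts exceeds $23dT\log N$.

We will show that giving up is very unlikely.

---

**Algorithm 1** Safe Learning by Replay

1. **Input:** features $\Phi_t$, bound $W$, number of episodes $N$.
2. Set $P_t=B(0,W+1)$ for all $t$, and $j^*=\lceil\log_4N\rceil$.
3. **Repeat** until $N$ episodes have been played:
4. &emsp;Compute the normalized coordinates and call Audit$(\varnothing,j^*)$.
5. &emsp;If a violation occurs, run Replay at the state where it occurred.
6. &emsp;As soon as a cut is made, discard all pending calls and return to line 4.

---

A batch at level $j^*$ has more than $N$ episodes, so the call in line 4 never returns normally. By (2), every parameter deployed by Audit lies in its exploration set. The only restart used is to the state of the most recent violation.

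## 4 THEORETICAL ANALYSIS

We first give the assumptions and the upper bound. We then show that restarts are necessary and examine how far the bounds can be improved.

### 4.1 VIOLATIONS AND ONLINE REGRET

**Assumption 4.1.** *Every $K_t(s)$ is closed and convex, and $B(0,\rho)\subseteq K_t(s)\subseteq B(0,1)$ for a fixed $\rho>0$.*

**Assumption 4.2.** *Every function $Q_t^*(s,\cdot)$ is concave on $K_t(s)$.*

**Assumption 4.3.** *$\|\Phi_t(s)\|_{\rm op}\le1$. There are $\theta_t^*\in B(0,W)$ and actions $\pi_t^*(s)\in\arg\max_{K_t(s)}Q_t^*(s,\cdot)$ with $|\pi_t^*(s)-\Phi_t(s)\theta_t^*|\le\rho/N$ for all $s$ and $t$.*

We call an MDP satisfying the first two assumptions *action-concave*. Assumption 4.2 holds, for example, if the reward is concave and the transition kernel is affine in the action, with arbitrary dependence on the state. Assumption 4.3 ties one point of each safe set to the features. No other regularity across states is required of the costs, rewards or transitions.

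**Theorem 1** (Violations and Regret). *Suppose Assumptions 4.1–4.3 hold and $N\ge\max\{6,m,W,1/\rho\}$. Then Algorithm 1 satisfies*
$$\mathrm{Viol}(N)\le 2000\,mdT\log N\quad\text{with probability one},$$
*and, for a universal constant $C$,*
$$\mathrm{Regret}(N)\le\big(d^{CT}\log N+CmdT\big)\sqrt N\log N .$$

The proof is in Appendix A.1. Neither bound involves the size of the state space, a suboptimality gap, a cost gap or a smallest transition probability.

The theorem also yields a final policy. Choose an episode uniformly and output its policy, using the zero policy if the episode was a restart. The output has expected suboptimality at most $\mathrm{Regret}(N)/N$ and violates the constraint with probability $O(mdT\log N/N)$.

### 4.2 NECESSITY OF RESTARTS

In the lower bounds, $\mathsf R$ and $\mathsf V$ denote the suprema of a learner's regret and expected violations over all instances satisfying Assumptions 4.1–4.3 with the stated parameters. Learners may be randomized and need not play linear policies. The hard instances have binary costs, so observing the cost value would not help.

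**Theorem 2** (No Restarts). *Let $T=1$, $m=d=2$, $\rho=1/8$ and $W=1$. Every learner that uses only ordinary episodes satisfies*
$$(\mathsf R+1)(\mathsf V+1)\ge N/1000 .$$

The proof is in Appendix A.2. At regret $\tilde O(\sqrt N)$, restarts therefore reduce violations from $\tilde\Omega(\sqrt N)$ to $O(\log N)$. The trade-off resembles that of apple tasting (Helmbold et al., 2000). A learner that cannot return to a rare dangerous state must act cautiously in many harmless states before it meets another one.

### 4.3 OPTIMALITY

**Theorem 3** (Lower Bounds with Restarts). *Allow restarts from all previously visited states.*

*(a) Let $m=2$, $d$ even, $\rho=1/4$, $W=\sqrt d$ and $N\ge4d^2T$. Every learner satisfies*
$$\mathsf V\ge\frac{dT}{18}\log\frac{N}{288\,\mathsf R}.$$

*(b) Let $m=d$, $\rho=1/d$, $W=1$, $T\ge3$ and $N\ge(d+1)^{T-2}$. Even if the safe sets are known, every learner satisfies $\mathsf R\ge c\sqrt{(d+1)^{T-2}N}$ for a universal $c>0$.*

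The proof is in Appendix A.3. Part (a) adapts the nested construction of Nemirovski & Yudin (1983). It shows that regret at most $N^{3/4}$ requires $\Omega(dT\log N)$ violations for large $N$, which matches Theorem 1 when $m=2$. Part (b) places the usual tree construction (see Du et al., 2020) inside our class.

## 5 EXAMPLES

### 5.1 A GAUSSIAN KERNEL ON THE POLICY

LearnSEES places a GP on the cost. With restarts, the kernel assumption can be placed on the optimal policy instead, and the cost may be discontinuous.

**Corollary 1.** *Let $\mathcal S$ be the unit ball of $\mathbb R^D$ and let Assumptions 4.1 and 4.2 hold. Suppose each coordinate of some optimal policy $\pi_t^*$ has norm at most a known $W_0$ in the reproducing kernel Hilbert space of $e^{-|s-s'|^2/2}$. For fixed $m,D,T,\rho,W_0$ and large $N$, Algorithm 1 with suitable features has $O(\log^{D+1}N)$ violations and regret $\sqrt N(\log N)^{O(DT)}$.*

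### 5.2 CONVEX CONTROL

For $u\in\mathbb R^{dT}$, let $J(u)$ be its expected return and $p(u)$ its violation probability.

**Corollary 2.** *In addition to the hypotheses of Theorem 1, suppose $N\ge\sqrt T\,W$ and that every finite convex combination satisfies*
$$J\Big(\sum_k\alpha_ku_k\Big)\ge\sum_k\alpha_kJ(u_k)-\sum_kp(u_k).\tag{3}$$
*Then a variant of Algorithm 1 satisfies Theorem 1 with $d^{CT}$ replaced by $(dT)^C$.*

For an example of (3), let the state be $(\xi,z)$, where $\xi$ is an exogenous process. Suppose that, given the path of $\xi$, $z_{t+1}$ is affine in $(z_t,a_t)$. Suppose also that the features depend only on $\xi$, and that rewards are concave and safe sets convex jointly in $(z,a)$.

For each realization of $z_1$ and $\xi$, the trajectory is then affine in $u$. If all $u_k$ are safe on that realization, their combination is safe and earns at least the weighted average. Otherwise the deficit is at most $1$. Taking expectations gives (3).

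Both corollaries are proved in Appendix A.4.

## 6 CONCLUSION

In action-concave MDPs with a linear optimal policy, returning to the state of the last failure reduces the violations needed for $\tilde O(\sqrt N)$ regret from polynomial to logarithmic in $N$. It does so without a model of the cost or the transitions. Our results count episodes and violations, not computation, and they require a known safe ball of actions at every state. We do not know whether the factor $m$ in Theorem 1 is necessary, or whether low-rank dynamics allow regret polynomial in $T$ with logarithmically many violations.

## A TECHNICAL APPENDICES

### A.1 PROOF OF THEOREM 1

We use three facts about a convex body $P\subset\mathbb R^d$ whose uniform distribution has mean $0$ and identity covariance.

- $B(0,1)\subseteq P\subseteq B(0,d+1)$ (Kannan et al., 1995).
- A halfspace whose boundary passes through $0$ contains at most a fraction $1-1/e$ of $P$ (Grünbaum, 1960).
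- Every one-dimensional marginal has density at most $1$ (Lovász & Vempala, 2007, Lemma 5.5).

Hence every cut retains at most a fraction $1-1/e+1/5<0.84$ of the volume.

Define the target balls
$$\Gamma_t=B\big((1-4/N)\theta_t^*,\ \rho/N\big).$$
Initially $\Gamma_t\subseteq P_t$. We will show that, with high probability, no cut removes any part of them.

**Lemma A.1.** *Let $\theta\in\Gamma_t$ and $s\in\mathcal S$. The action $a=\Phi_t(s)\theta$ has gauge at most $1-2/N$ with respect to $K_t(s)$, and $Q_t^*(s,a)\ge V_t^*(s)-4/N$.*

*Proof.* Put $\kappa=4/N$. By Assumption 4.3, $a=(1-\kappa)\pi_t^*(s)+\kappa b$ with $|b|\le\rho/2$. The gauge of $b$ is at most $1/2$, so that of $a$ is at most $1-\kappa/2$. Concavity and $Q_t^*\ge0$ give $Q_t^*(s,a)\ge(1-\kappa)V_t^*(s)\ge V_t^*(s)-\kappa$. ∎

**Lemma A.2** (Replay). *Given the past, with probability at least $1-N^{-3}$ a call of Replay, if completed, produces $\hat g$ such that $\langle\hat g,\Phi_t(s)\theta-\bar a\rangle<0$ for all $\theta\in\Gamma_t$.*

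*Proof.* By Assumption 4.1, $\gamma$ is convex and $N$-Lipschitz. Since $\bar\theta\in P_t$, we have $|\bar a|\le W+1$. Every evaluated point therefore has norm at most $3N$ and gauge at most $3N^2$, so the scans are valid.

Let $g$ be a subgradient of $\gamma$ at $w$. Let $g_k^+$ and $g_k^-$ be the forward and backward difference quotients at $w$, with step $h$ in direction $e_k$. Convexity gives $g_k^-\le g_k\le g_k^+$.

Fix the other coordinates of $w$ and write $g_k^+=\Delta(w_k)$. Then $g_k^-=\Delta(w_k-h)$ and $|\Delta|\le N$. The integral of $\Delta(v)-\Delta(v-h)$ over any interval is a difference of two integrals of $\Delta$ over intervals of length $h$, so it is at most $2hN$. Thus
$$\mathbb E\sum_k(g_k^+-g_k^-)\le m\,\frac{2hN}{2N^{-4}}\le N^{-6}.$$
By Markov's inequality the sum is at most $N^{-3}$ with probability at least $1-N^{-3}$. In that case
$$\|\hat g-g\|_1\le N^{-3}+2mN^{-16}/h\le3N^{-3}.$$

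Let $a=\Phi_t(s)\theta$ with $\theta\in\Gamma_t$. Since $\gamma(\bar a)>1$, the subgradient inequality and Lemma A.1 give
$$\langle g,a-\bar a\rangle\le\gamma(a)-\gamma(\bar a)+2N|w-\bar a|\le-2/N+2/N^2 .$$
As $|a-\bar a|\le3N$, we conclude that $\langle\hat g,a-\bar a\rangle\le-2/N+11/N^2<0$. ∎

The strict inequality also shows that $\Phi_t(s)^\top\hat g\ne0$.

**The good event.** For a prefix $u$, let $F(u)$ be the expected return from following $u$ and then $\pi^*$, stopping at a violation. Let $p(u)$ be the probability of a violation while following $u$. Thus $F(\varnothing)=V^*$, and $F=J$ on complete policies.

Call a batch for $u$ at level $j$ *bad* if it finishes without a violation and either its mean differs from $J(u)$ by more than $2^{-j}$ or $p(u)>2^{-j}$. Imagine all $n_j$ episodes drawn in advance. By Hoeffding's inequality, the conditional probability of a bad batch is at most
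$$2e^{-2n_j4^{-j}}+e^{-n_j2^{-j}}\le2N^{-3}.$$
At most $N$ batches and $N$ replays are started. Let $\mathcal G$ be the event that no batch is bad and every completed replay satisfies the conclusion of Lemma A.2. Then $\mathbb P(\mathcal G)\ge1-3N^{-2}$.

**One step of the recursion.** Fix a prefix $u$ of length $t<T$. Work in the normalized coordinates of $P_{t+1}$, and write $\Gamma$ for $\Gamma_{t+1}$ in these coordinates. Put $f(x)=F(u,\theta_{t+1}(x))$. Let $q(x)$ be the probability that this extended prefix reaches step $t+1$ and violates there.

By Lemma A.1, $q=0$ on $\Gamma$, and
$$f(x)\le F(u)\ \text{ for all }x,\qquad f(y)\ge F(u)-4/N\ \text{ for }y\in\Gamma.\tag{4}$$
Moreover, every convex combination satisfies
$$f\Big(\sum_k\alpha_kx_k\Big)\ge\sum_k\alpha_kf(x_k)-\sum_kq(x_k).\tag{5}$$
To see this, condition on the trajectory up to the state at step $t+1$, whose law does not depend on $x$. If all the actions of the $x_k$ are safe there, apply Assumptions 4.1 and 4.2. Otherwise the deficit is at most $1$.

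For $i\le j^*$ we have $2^i\le2\sqrt N$ and $\eta_i\ge L2^{-i}$. Hence
$$2d\,2^{-i}\le\eta_i,\qquad 4/N\le\eta_i.\tag{6}$$

**Lemma A.3** (Extrapolation). *Let $X$ consist of at most $2d$ points, each with $q\le2^{-i}$, where $i\le j^*$. If $y\in\Gamma$, $0<\mu\le1$ and $x-\mu(y-x)\in\operatorname{conv}X$, then*
$$F(u)\le f(x)+\eta_i+\frac{f(x)-\min_Xf+2\eta_i}{\mu}.$$

*Proof.* We have $x=(x'+\mu y)/(1+\mu)$ with $x'\in\operatorname{conv}X$. By (5) and (6),
$$(1+\mu)f(x)\ge\min_Xf+\mu f(y)-2\eta_i.$$
Rearrange, and use (4) and (6). ∎

**Lemma A.4** (Audit). *Assume $\mathcal G$, and consider a stage that starts with $\Gamma_k\subseteq P_k$ for all $k$. Every call Audit$(u,j)$ in this stage, with $u$ of length $t$, has the following properties.*

1. *If it returns, its error in estimating $F(u)$ is at most $L^{T+1-t}2^{-j}$, and $p(u)\le2^{-j}$.*
2. *It does not give up, and any cut it makes by rule (b) preserves $\Gamma_{t+1}$.*
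3. *It makes at most $L$ direct subcalls at each level $i\le j$.*
4. *Every point $x$ that it evaluates at level $i$ satisfies $F(u)-f(x)\le2L\eta_i$.*

*Proof.* We use backward induction on $t$. For $t=T$, property 1 follows from $\mathcal G$ and the others are vacuous. Let $t<T$. By induction, each completed evaluation at level $i$ has $|\hat f(x)-f(x)|\le\eta_i$ and $q(x)\le2^{-i}$. Every $y\in\Gamma$ has $|y|\le d+1$, so its $\ell_1$ norm in any orthonormal basis is at most $\sqrt d(d+1)\le2d^2$.

*A passed test certifies the center.* Suppose Test passes level $i$. Then $f(0)-\min_{X_0}f\le(H+6)\eta_i$. For $y\in\Gamma$, the point $-\varphi y$ has $\ell_1$ norm at most $1/10$, so it lies in $\operatorname{conv}X_0$. Lemma A.3 with $x=0$ and $\mu=\varphi$ gives
$$0\le F(u)-f(0)\le\eta_i+(H+8)\eta_i/\varphi\le L\eta_i/2.\tag{7}$$
At $i=j$, the returned value therefore has error at most $L\eta_j=L^{T+1-t}2^{-j}$. Also $p(u)\le p(u,\theta_{t+1}(0))\le2^{-j}$. This proves property 1.

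*Descent is short.* The first apex satisfies
$$f(x)\le\min_{X_0}f+2\eta_{i_0},\qquad f(0)-f(x)>(H+2)\eta_{i_0}.$$
A move at level $i$ lowers $f(x)$ by more than $3\eta_i\ge3\eta_{i_0}$. The second inequality therefore persists, and any sweep that completes level $i_0$ applies (a) or (b).

After one or more moves, $f(x)<\min_{X_0}f-\eta_{i_0}$. By (5) and (6), such an $x$ lies outside $\operatorname{conv}X_0$, which contains $B(0,1/(10\sqrt d))$. Hence every apex satisfies
$$\frac1{10\sqrt d}\le|x|\le\frac1{10},$$
and the call does not give up. By (2) there are at most $2\varphi^{-2}\log d$ moves. The number of subcalls at each level is thus at most $(2d+1)(2+2\varphi^{-2}\log d)\le L$. This proves property 3.

*Cuts are valid.* Suppose (b) is applied at level $i$ and some $y\in\Gamma$ has $\langle y,\nu\rangle>1/5$. Write $y-x=\beta\nu+\sum_ky_kb_k$. Then $1/10\le\beta\le d+1$ and $\sum_k|y_k|\le2d^2$.

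Put $\mu=|x|\varphi^2/\beta$, so that $\varphi^3\le\mu\le1$. We have
$$x-\mu(y-x)=x+|x|\Big(-\varphi^2\nu-\varphi\sum_k\frac{\varphi y_k}{\beta}\,b_k\Big).$$
This point lies in $\operatorname{conv}X(x)$, because $\varphi\sum_k|y_k|/\beta\le1$. Rule (a) did not apply, so $f(x)-\min_{X(x)}f\le7\eta_i$. Lemma A.3 now gives
$$F(u)\le f(x)+(1+9\varphi^{-3})\eta_i.$$
On the other hand, (4) and rule (b) give $F(u)\ge f(0)\ge f(x)+(H-2)\eta_i$. These inequalities contradict $H=10\varphi^{-3}$. This proves property 2.

*Only good points are evaluated precisely.* Property 4 is trivial at level $0$. Let $i\ge1$, and note that $2L\eta_i=L\eta_{i-1}$. In either phase, Test has already passed level $i-1$, so (7) gives $F(u)-f(0)\le L\eta_{i-1}/2$.

In Test, each evaluated point has $f\ge f(0)-(H+6)\eta_{i-1}$. In Descent, the current sweep completed level $i-1$ without applying (a) or (b), so each evaluated point has $f\ge f(0)-(H+7)\eta_{i-1}$. Since $H+7\le L/2$, property 4 follows. ∎

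**Proof of Theorem 1.**

*Violations.* Each stage contains at most one violation in an ordinary episode and at most $38(m+1)$ in Replay. The rule for giving up allows at most $23dT\log N+1$ stages, and the zero action is safe. Hence, on every run,
$$\mathrm{Viol}(N)\le(38m+39)(23dT\log N+1)\le2000\,mdT\log N .$$

*The algorithm does not give up on $\mathcal G$.* By Lemmas A.2 and A.4 and induction over stages, $\Gamma_t\subseteq P_t$ throughout. Initially
$$\frac{\operatorname{vol}P_t}{\operatorname{vol}\Gamma_t}=\Big(\frac{(W+1)N}{\rho}\Big)^d\le N^{4d}.$$
Each $P_t$ is therefore cut at most $4d\log N/\log(1/0.84)\le23d\log N$ times. The other three reasons for giving up were excluded above.

*Regret.* Assume $\mathcal G$. Levels do not increase along a chain of nested calls, and $\eta_i\le L^T2^{-i}$ at every depth. Summing property 4 along such a chain shows that a policy deployed at level $i$ satisfies
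$$V^*-J(u)\le2TL^{T+1}2^{-i}.$$
Since $n_i\le4\cdot4^i\log N$, the sum of $V^*-J(u)$ over its batch is at most $Z2^i$, where $Z=8TL^{T+1}\log N$.

By property 3, the bound $\sum_{i\le j}2^i\le2^{j+1}$ and backward induction, the corresponding sum over a call with prefix length $t$ and level $j$ is at most $(2L)^{T-t}Z2^j$. This also holds for interrupted calls. The ordinary episodes of a stage thus contribute at most $2(2L)^TZ\sqrt N$, and its restarts contribute at most $38(m+1)M$.

The complement of $\mathcal G$ contributes at most $3/N\le1$. Since an ordinary episode with policy $u$ has conditional mean return $J(u)$,
$$\mathrm{Regret}(N)\le24dT\log N\,\Big(2(2L)^TZ\sqrt N+38(m+1)M\Big)+1.$$
Finally, $L=O(d^8)$ and $d\ge2$, which gives the stated bound. ∎

### A.2 PROOF OF THEOREM 2

We write actions as $(x,y)$ in coordinates magnified by a factor $2$. Let $\tau$ be uniform on $\mathcal S=[0,1]$, let $\Phi=I$, and let a safe action earn $(1+y)/2$.

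Some states are *marked*. An unmarked state has safe set $[-1,1]^2$. A marked state has safe set
$$K_v=\{(x,y)\in[-1,1]^2:|x-v|\le1-y\},\qquad v\in[-1/2,1/2].$$
Both sets contain $B(0,1/4)$, and $(v,1)$ is optimal at every state. The assumptions hold and $V^*=1$.

Put $p=16(\mathsf V+1)/N$. If $p>1$ the claim is immediate, so assume $p\le1$. Draw $v$ uniformly, divide $\mathcal S$ into $n_0$ equal cells, and mark each cell independently with probability $p$.

The $N$ initial states fall in distinct cells except with probability at most $N^2/n_0$. Letting $n_0\to\infty$, we see that $\mathsf R$ and $\mathsf V$ also bound the idealized process in which episodes are marked independently of each other, of $v$ and of the states. We analyze that process.

Couple it with a *reference run* that uses the same states, marks and internal randomness, but reports a violation in every marked episode. The reference run is independent of $v$. For its $n$-th action $(x_n,y_n)$, put $h_n=1-y_n$ if the action lies in the square, and $h_n=2$ otherwise. Playing this action loses at least $h_n/2$.

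Let $\mathcal D$ be the event that some marked episode $n$ has $\sum_{k\le n}h_k\le1/(8p)$ and $|x_n-v|\le h_n$. The mark of episode $n$ is independent of the first $n$ actions, so
$$\mathbb P(\mathcal D)\le\mathbb E\sum_n2p\,h_n\,\mathbf 1\Big\{\sum_{k\le n}h_k\le\frac1{8p}\Big\}\le\frac14.$$

Outside $\mathcal D$, the two runs take the same actions up to and including the first episode at which the sum exceeds $1/(8p)$. If that episode exists, the total loss is at least $1/(16p)$. If it does not, every marked episode is a violation.

By Chebyshev's inequality, fewer than $pN/2$ episodes are marked with probability at most $4/(pN)\le1/4$. By Markov's inequality, there are at least $pN/2=8(\mathsf V+1)$ violations with probability at most $1/8$. The loss is therefore at least $1/(16p)$ with probability at least $3/8$. Losses are nonnegative, so
$$\mathsf R\ge\frac{3}{128p}=\frac{3N}{2048(\mathsf V+1)}\ge\frac{N}{1000(\mathsf V+1)}.\qquad∎$$

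### A.3 PROOF OF THEOREM 3

**Part (a).** Take $k=d/2$ states, drawn uniformly and independently at each step. Let $\Phi_t(s)$ select the $s$-th pair of coordinates. In magnified coordinates as above, a safe action earns $(1+y)/(2T)$.

For each pair $(s,t)$, draw a point $v$ of the middle-thirds Cantor set of $[-1/2,1/2]$ using independent fair digits. Let $I_\ell(v)$ be the interval of length $3^{-\ell}$ in the construction that contains $v$. Define
$$\psi_v(x)=\sup_{\ell\ge1}3^{-\ell}\operatorname{dist}(x,I_\ell(v)),\qquad K_t(s)=\{(x,y)\in[-1,1]^2:1-y\ge\psi_v(x)\}.$$
The function $\psi_v$ is convex and continuous, vanishes at $v$, and is at most $1/2$ on $[-1,1]$. So $(v,1)$ is optimal, the assumptions hold, and $V^*=1$.

*The worst digit.* Fix $x$ and the first $\ell$ digits of $v$. Let $I'$ be a child of $I_\ell(v)$ farthest from $x$, and put $\delta=\operatorname{dist}(x,I')$. Then $\delta\ge3^{-\ell-1}/2$.

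Every deeper interval inside either child is within distance $\delta+3^{-\ell-1}\le3\delta$ of $x$ and has weight at most $3^{-\ell-2}$. Hence every $v\in I'$ maximizes $\psi_v(x)$ among the completions of the known digits. This maximum is at least $3^{-\ell-1}\delta\ge9^{-\ell-1}/2$.

*Revealing digits.* Whenever the outcome of an action is not determined by the digits revealed so far, reveal further digits one at a time until it is. Unrevealed digits remain independent and fair. Each revelation selects $I'$ with probability $1/2$, in which case the action is determined to be a violation.

The expected number of revealed digits is therefore at most $2\mathsf V$. Let $\ell_{s,t}$ be the final number revealed for $(s,t)$. With probability at least $1/2$, we have $\sum_{s,t}\ell_{s,t}\le4\mathsf V$.

*Regret.* A safe action played at $(s,t)$ is safe for every completion of the digits revealed by then. It therefore has $1-y\ge9^{-\ell_{s,t}-1}/2$.

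Draw in advance the states $s_{n,t}$ that episode $n$ would visit if it were ordinary. A step that is not played safely loses $1/T$, and a restart loses $1$. In all cases,
$$1-Y_n\ge\frac1{36T}\sum_t9^{-\ell_{s_{n,t},t}}.$$
By Chebyshev's inequality and a union bound, every pair $(s,t)$ is drawn at least $N/(2k)$ times, except with probability at most $4k^2T/N\le1/4$.

With probability at least $1/4$ both events hold. Jensen's inequality then bounds the total loss below by $(N/72)\,9^{-4\mathsf V/(kT)}$. Thus $\mathsf R\ge(N/288)\,9^{-8\mathsf V/(dT)}$, and the claim follows from $8\log9<18$.

**Part (b).** Let every safe set be a fixed regular simplex inscribed in $B(0,1)\subset\mathbb R^d$, which contains $B(0,1/d)$. Let $\Phi=I$.

During the first $T-2$ steps the state descends a $(d+1)$-ary tree. The barycentric coordinates of the action are the probabilities of the children. At step $T-1$, a leaf leads to a rewarding state with probability $1/2$, except for one hidden leaf with probability $1/2+\varepsilon$. The rewarding state pays $1$ at step $T$, and all other rewards are $0$.

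Each $Q_t^*(s,\cdot)$ is affine. The fixed sequence of vertices leading to the hidden leaf is optimal at every state, since all safe actions are equivalent off that path. The assumptions therefore hold.

Treat the leaves as the arms of a Bernoulli bandit. Each episode, including a restart, samples at most one arm. A bandit algorithm can simulate the learner, pulling an arbitrary arm when no leaf is sampled, and it earns at least $Y_n$ in round $n$.

By Theorem 5.1 of Auer et al. (2002) and its proof, for $N\ge K\ge2$ and a suitable $\varepsilon$, every algorithm has expected regret at least $c\sqrt{KN}$ on one of these $K$-armed instances. Take $K=(d+1)^{T-2}$. ∎

### A.4 PROOFS OF THE COROLLARIES

*Corollary 1.* The kernel has the feature expansion $\phi_\alpha(s)=e^{-|s|^2/2}s^\alpha/\sqrt{\alpha!}$ over multi-indices $\alpha$. Each coordinate of $\pi_t^*$ has a coefficient vector of norm at most $W_0$.

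Keep the features of total degree below $\ell=\lceil\log N\rceil$, separately for each action coordinate. Then $d\le m\ell^D$ and $\|\Phi_t(s)\|_{\rm op}\le1$. The omitted features have squared norm
$$e^{-|s|^2}\sum_{j\ge\ell}\frac{|s|^{2j}}{j!}\le\frac1{\ell!}.$$
The approximation error is thus at most $\sqrt m\,W_0/\sqrt{\ell!}$, which is below $\rho/N$ for large $N$. Apply Theorem 1 with $W=\sqrt m\,W_0$. ∎

*Corollary 2.* Treat $u\in\mathbb R^{dT}$ as a single block. Keep one body, initially $B(0,\sqrt T\,W+1)$, pad the feature matrices with zeros, and run the algorithm with $(d,T)$ replaced by $(dT,1)$.

The target is the ball of radius $\rho/N$ around $(1-4/N)(\theta_1^*,\dots,\theta_T^*)$, which lies in $\prod_t\Gamma_t$. By Lemma A.1, its policies are safe and have $J\ge V^*-4T/N$. So (4) holds with $4T/N$ in place of $4/N$. Inequality (6) survives this change because now $L\ge8T$, and (3) replaces (5). The rest of Appendix A.1 is unchanged. ∎
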